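\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\med}{\operatorname{med}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\real}{{\mathbb R}}

\begin{document}
\title{On the Maximum Bias of Blurring and Nonblurring Processes:
A Cube-Root Law for Robust Location Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of the updated points of a mean-shift process is a location
estimator. We ask how far a fraction $\eps$ of contaminated data can move it in
$t$ iterations. For the nonblurring process the maximum bias stays bounded. For
the blurring process we prove that it has exact order $t^{1/3}$. This holds for
every symmetric model distribution, every sufficiently small $\eps>0$, and
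every log-concave weight function with tails at least as heavy as those of some
normal density. The lower bound holds for all $0<\eps<1/2$, and samples of size
$n$ attain it for up to order $n^3$ iterations.

\noindent {\bf Keywords}: Blurring process, Mean shift, Maximum bias,
Contamination, Robust estimation.
\end{abstract}

\section{Introduction}

A weight function $w$ and a distribution $Q$ on the line determine the
mean-shift transformation \citep{Fukunaga,Cheng}
\begin{equation}\label{eq:eta}
\eta_Q(x)=\frac{\int y\,w(y-x)\,dQ(y)}{\int w(y-x)\,dQ(y)} .
\end{equation}
It can be iterated in two ways. Let $X^{[0]}=X^{(0)}\sim Q$. The nonblurring
process keeps the transformation fixed, and the blurring process recomputes it
from the current distribution:
\begin{equation}\label{eq:processes}
X^{[t+1]}=\eta_Q(X^{[t]}),\qquad X^{(t+1)}=\eta_{Q^{(t)}}(X^{(t)}).
\end{equation}
Here $Q^{[t]}$ and $Q^{(t)}$ denote the distributions of $X^{[t]}$ and
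$X^{(t)}$. If $Q$ is the empirical distribution of a sample, these are the two
usual algorithms.

\citet{CFHH} studied weak convergence and central limit theorems for both
processes at a fixed iteration. In their simulations they estimated location by
the median of the updated points when the algorithm is stopped, and they
recommended the blurring version as the more robust one. Their evidence was the
mean square error under symmetric distributions. It is natural to ask how the
same two estimators compare under the contamination model of \citet{Huber64}.
For a model distribution $F$ centered at $0$, define the maximum bias
\begin{equation}\label{eq:bias}
\cB^{(t)}(\eps)=\sup\left\{|\med Q^{(t)}| :\ Q=(1-\eps)F+\eps H\right\},
\end{equation}
where $H$ runs over all distributions and $\med$ is the lower median. Define
$\cB^{[t]}(\eps)$ in the same way from $Q^{[t]}$. Both quantities are finite
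for $\eps<1/2$, so the breakdown point does not separate the estimators. The
question is how the bias depends on $t$. We show that, for small $\eps>0$,
\begin{equation}\label{eq:law}
\sup_t\cB^{[t]}(\eps)<\infty,\qquad\text{whereas}\qquad
\cB^{(t)}(\eps)\asymp t^{1/3}\quad\text{as }t\to\infty .
\end{equation}

Convergence of the blurring process on a fixed data set was studied by
\citet{Cheng}, \citet{Chen} and \citet{Yamasaki}. The rate bounds in that
literature depend on the data set, so they do not control the supremum in
(\ref{eq:bias}). \citet{Chen} also treated consistency for normal data, and
examined outliers by simulation. With a flat truncated weight, blurring is the
opinion model of \citet{HK}. On the line that model stops within $O(n^3)$ steps
\citep{BBCN}, and \citet{Wedin} showed that a dumbbell, made of two heavy
groups joined by a thin chain, needs order $n^2$ steps. We borrow the dumbbell
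shape for our lower bound. Steering or drift of opinions has been studied when
some agents obey different rules, such as strategic agents who choose a new
position at every step \citep{Kurz} and media agents \citep{Zheng}. A
contaminating point has no such freedom. Only its initial position is chosen,
and it is then updated like all the others. We know of no earlier result on the
growth of (\ref{eq:bias}).

Two results lead to (\ref{eq:law}). The first is a speed limit: a tight group
of given mass moves at most a constant times $t^{1/3}$ in $t$ iterations,
whatever the rest of the distribution is. The second says that any positive
amount of contamination can gather the bulk of any distribution into one group
and move it at this rate. We state both in Section~\ref{sec:main}, and deduce
the maximum bias for populations and for samples in Section~\ref{sec:app}. The
proofs are collected in the Appendix.

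\section{Main Results}\label{sec:main}

We use the following conditions.
\begin{itemize}\itemsep=0pt
\item[C1.] The weight function $w$ is even, log-concave and integrable. It is
scaled so that $w(0)=1$, which does not affect (\ref{eq:eta}).
\item[C2.] For some $\lambda$, $w(x)\ge\exp\{-\lambda(1+x^2)\}$ for all $x$.
\item[C3.] The model distribution $F$ is symmetric about $0$.
\end{itemize}
Normal and double exponential weights of any bandwidth satisfy C1 and C2. These
two conditions are assumed throughout, while C3 is needed only in
Section~\ref{sec:app}. We assume no density and no moments. The letters $c$ and
$C$ denote positive constants that depend only on $w$ and may change from line
to line.

\subsection{A speed limit for the blurring process}

Fix a distribution $Q$. The \emph{path} of a real number $y_0$ is the sequence
$y_{t+1}=\eta_{Q^{(t)}}(y_t)$. Let $x_0:(0,1)\to\real$ be a quantile function
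of $Q$, that is, any nondecreasing function whose law under Lebesgue measure is
$Q$. We call $u\in(0,1)$ a \emph{rank} and write $x_t(u)$ for the path of
$x_0(u)$. Integrals over ranks are over $(0,1)$ unless marked otherwise, and
$|E|$ is the measure of a set $E$ of ranks. Put
\begin{gather*}
g_t(u,v)=x_t(v)-x_t(u),\qquad w_t=w(g_t),\qquad
\Delta_t(u)=x_{t+1}(u)-x_t(u),\\
\rho_t(u)=\int w_t\,dv,\qquad s_t(u)=\int g_t^2w_t\,dv,\qquad
S_t=\int s_t\,du .
\end{gather*}
The update rule then reads $\rho_t(u)\Delta_t(u)=\int g_tw_t\,dv$.

Log-concave weights are known to preserve order; see \citet{Hendrickx} and
Lemma~1 of \citet{CFHH}. Our first lemma adds an upper bound: nearby points
approach each other unless the local second moment is large. It is proved in
Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
The function $\eta_Q$ is nondecreasing. Let
$\sigma(x)=\int(z-x)^2w(z-x)\,dQ(z)/\int w(z-x)\,dQ(z)$. If $0\le y-x\le1$,
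then
\[
\eta_Q(y)-\eta_Q(x)\le(y-x)
\exp\left[-1+C\{\sigma(x)+\sigma(y)+(y-x)^2\}\right].
\]
\end{lemma}

In particular every $x_t$ is nondecreasing. For $0\le a\le1$ we define the
\emph{pull} across $a$, and its sum over $T$ iterations, by
\begin{equation}\label{eq:pull}
J_t(a)=\int_0^a\!\!\int_a^1g_tw_t\,dv\,du
=\int_0^a\rho_t\Delta_t\,du=-\int_a^1\rho_t\Delta_t\,du,
\qquad I_T(a)=\sum_{t<T}J_t(a).
\end{equation}
The three expressions agree because $g_tw_t$ is antisymmetric, and the first
shows that $J_t\ge0$.

Formula (\ref{eq:pull}) suggests the exponent in (\ref{eq:law}). A tight group
of mass $p$ has $\rho_t\approx p$, so its speed is about the difference of the
pulls at its two ends divided by $p^2$. A chain of points with total mass of
order one, spread over a length $R$, transmits a pull of order $R^{-2}$. It
would need about $R^3$ iterations to move the group by $R$. For a proof we must
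exclude all faster mechanisms. We must also show that a chain can survive so
long without breaking into clusters.

Define
\[
q_t(u,v)=w_t(u,v)\left\{\frac{s_t(u)}{\rho_t(u)}+\frac{s_t(v)}{\rho_t(v)}
+g_t(u,v)^2\right\},\qquad\text{so that}\quad\iint q_t=3S_t .
\]
The next lemma limits the time that two ranks can spend near each other without
becoming extremely close. Its proof is in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
If $g_\tau(u,v)\ne0$, then
\[
\sum_{t<\tau}w_t(u,v)\le\log^+\frac1{|g_\tau(u,v)|}+C\sum_{t<\tau}q_t(u,v).
\]
\end{lemma}

Let $G(x)=\int_{|x|}^\infty y\,w(y)\,dy$ be the shadow of $w$ in the sense of
\citet{Cheng}. For a finite measure $\mu$ put
\[
\cE(\mu)=\iint G(x-y)\,d\mu(x)\,d\mu(y),
\]
and write $\cE_t=\cE(Q^{(t)})\in[0,G(0)]$. Blurring is known to increase this
objective \citep{Yamasaki}. We need a version whose constant is free of the
data, and prove it in Appendix~\ref{app:ascent}.

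\begin{lemma}\label{lem:ascent}
$\int\rho_t\Delta_t^2\,du\le11\,(\cE_{t+1}-\cE_t)$.
\end{lemma}

The following interpolation inequality, proved in Appendix~\ref{app:interp},
bounds $q_t$ by the average pull. Combining a dissipation inequality with an
interpolation inequality recalls the method of \citet{Kohn} for coarsening
rates, although our quantities and inequalities are different.

\begin{lemma}\label{lem:interp}
For every measurable set $E$ of ranks,
\[
\int_E\int q_t\,dv\,du\le C|E|^{1/4}\Big(\int_0^1J_t(a)\,da\Big)^{1/2}.
\]
\end{lemma}

If $\rho_t$ did not depend on $t$, the sum of $\rho_t\Delta_t$ over $t$ would
telescope. We therefore replace $\rho_t$ by a quantity that is at least
monotone. Given a horizon $T$, let
\begin{equation}\label{eq:D}
D_t(u)=\big|\{v:\ |g_s(u,v)|\le1\text{ for all }t\le s\le T\}\big| .
\end{equation}
This is the mass that accompanies $u$ from time $t$ until the horizon. It lies
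in $[0,1]$ and is nondecreasing in $t$. Appendix~\ref{app:replace} bounds the
cost of the replacement in terms of
\[
A_T=\sum_{t<T}\Big(\int_0^1J_t(a)\,da\Big)^{1/2}.
\]

\begin{lemma}\label{lem:replace}
For every measurable set $E$ of ranks,
\[
\sum_{t<T}\int_E|\rho_t-D_t|\,|\Delta_t|\,du
\le C|E|^{1/8}A_T^{1/2}(\cE_T-\cE_0)^{1/2}.
\]
\end{lemma}

These lemmas give our basic estimate, whose proof is in
Appendix~\ref{app:pull}.

\begin{theorem}\label{thm:pull}
For every distribution $Q$, every $T\ge1$ and every $a\in(0,1)$:
\begin{enumerate}\itemsep=0pt
\item $A_T\le CT^{2/3}$ and $\sum_{t<T}S_t\le CT^{2/3}$;
\item $I_T(a)\le CT^{1/3}$;
\item with $m=\min(a,1-a)$,
\[
I_T(a)\le m\max_{s,t\le T}|x_s(a)-x_t(a)|+Cm^{1/8}T^{1/3}.
\]
\end{enumerate}
\end{theorem}

The speed limit follows. A sufficiently tight group is never torn apart, and it
moves especially slowly toward a side that carries little mass. A single atom
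is allowed as a group. See Appendix~\ref{app:group} for the proof.

\begin{lemma}\label{lem:group}
For $0<p\le1$ there are $\kappa_p\in(0,1]$ and $K_p$, depending only on $p$ and
$w$, with the following property. Suppose that $Q[l_0,r_0]\ge p$ and
$0\le r_0-l_0\le\kappa_p$. Let $l_t,r_t$ be the paths of $l_0,r_0$, and put
$a=Q(-\infty,l_0)$ and $b=Q(-\infty,r_0]$. Then $\sum_{t\ge0}(r_t-l_t)\le1$,
and for every $T$,
\begin{gather}
I_T(a)\le K_pa^{1/8}T^{1/3},\qquad I_T(b)\le K_p(1-b)^{1/8}T^{1/3},
\label{eq:grouppull}\\
l_0-1-K_pa^{1/8}T^{1/3}\le l_T\le r_T\le r_0+1+K_p(1-b)^{1/8}T^{1/3}.
\label{eq:groupmove}
\end{gather}
\end{lemma}

To control the median we trap it between such groups. The next theorem gives
two situations in which they must form. It is stated for vague limits, so that
some contamination may escape to infinity, and is proved in
Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
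Let the distributions $Q_k$ converge vaguely to a measure $\mu$. Suppose that
either {\rm(a)} $\mu$ is a probability distribution symmetric about $0$, or
{\rm(b)} $\cE(\mu)>G(0)/4$. Then there is a constant $K$ such that, for all
large $k$,
\[
|\med Q_k^{(t)}|\le Kt^{1/3}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\subsection{Contamination that attains the speed limit}

We do not write down the initial positions of a long-lived chain. Instead we
prescribe where its points should be at a later time, and obtain initial
positions from Brouwer's fixed point theorem. The following lemma, proved in
Appendix~\ref{app:chain}, then shows that a chain whose points are still
separated after many iterations must once have been long.

\begin{lemma}\label{lem:chain}
Suppose that $Q$ gives mass at least $\gamma/N$ to each of $N$ points. Suppose
that at time $\tau\ge1$ their paths are at mutual distances at least
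$\kappa/(N+1)$, where $0<\kappa\le1$. Suppose also that at each time $t<\tau$
they lie in some interval of length $W$, where $1\le W\le N/4$. Then
\[
\gamma^2\tau\le CW\{\log(1/\kappa)+\tau^{2/3}\}.
\]
\end{lemma}

Our contamination has two parts. Two atoms enclose most of the clean data, and
a chain between them forces everything they enclose into one group. A second
chain joins this group to a distant atom and draws the group toward it.

\begin{theorem}\label{thm:lower}
Let $0<\alpha_0\le1/10$. There are positive constants $\beta_0\le\alpha_0/2$,
$\delta$, $c_0$ and $K_0$, depending only on $w$ and $\alpha_0$, and for each
$M>0$ a number $T_0=T_0(w,\alpha_0,M)$, such that the following holds. Let $F$
be any distribution with $F[-M,M]\ge1-\delta$. Let
\[
\alpha\ge\alpha_0,\qquad\beta_0/2\le\beta\le\beta_0,\qquad3\alpha+2\beta<1,
\]
and let $T\ge T_0$ and $N_1,N_2\ge K_0T^{1/3}$ be integers. Then one can add to
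$(1-3\alpha-2\beta)F$ two atoms of mass $\alpha$, $N_1$ atoms of mass
$\alpha/N_1$, one atom of mass $\beta$ and $N_2$ atoms of mass $\beta/N_2$, so
that the resulting distribution $Q$ satisfies
\[
Q^{(T)}[c_0T^{1/3},\infty)\ge1-3\beta>1/2 .
\]
\end{theorem}

The proof occupies Appendix~\ref{app:lower}. Note that the bulk of the
distribution is displaced, and not only its median.

\subsection{The nonblurring process}

Without blurring, every path climbs one fixed function. This standard
observation \citep{Cheng} gives a bound that is uniform in $t$. For
completeness we prove it in Appendix~\ref{app:nonblur}.

\begin{lemma}\label{lem:nonblur}
For every distribution $Q$ and every $t$,
\[
|\med Q^{[t]}-\med Q|\le\frac{\int G(x)\,dx}{\int G(y-\med Q)\,dQ(y)} .
\]
\end{lemma}

\section{Application to robust location estimation}\label{sec:app}

We now determine the maximum bias (\ref{eq:bias}), together with its sample
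version. Let $X_1,X_2,\dots$ be independent with distribution $F$. Consider
data sets of size $n$ that consist of $X_1,\dots,X_{n-\lfloor\eps n\rfloor}$
and $\lfloor\eps n\rfloor$ arbitrary real numbers. Let $\cB_n^{(t)}(\eps)$ be
the supremum of $|\med Q^{(t)}|$ over their empirical distributions $Q$.

\begin{theorem}\label{thm:bias}
Let C1--C3 hold.
\begin{enumerate}
\item For every $\eps<1/2$, $\sup_t\cB^{[t]}(\eps)<\infty$.
\item For every $0<\eps<1/2$ there are $c_1=c_1(w,\eps)>0$ and
$T_0=T_0(w,\eps,F)$ such that
\[
\cB^{(t)}(\eps)\ge c_1t^{1/3}\qquad\text{for all }t\ge T_0 .
\]
Almost surely, for all large $n$, the same bound holds for $\cB_n^{(t)}(\eps)$
whenever $T_0\le t\le c_1n^3$.
\item There is $\eps_0=\eps_0(w,F)\in(0,1/2]$, with
\begin{equation}\label{eq:eps0}
\eps_0\ge1-\frac12\sqrt{G(0)/\cE(F)},
\end{equation}
such that for every $\eps<\eps_0$ and some $K=K(w,\eps,F)$,
\[
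\cB^{(t)}(\eps)\le Kt^{1/3}\qquad\text{for all }t\ge1 .
\]
Almost surely, for all large $n$, the same bound holds for $\cB_n^{(t)}(\eps)$
for all $t\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The range (\ref{eq:eps0}) is wide for
ordinary bandwidths. For $w(x)=\exp\{-x^2/(2h^2)\}$ we have $G=h^2w$. If
$F=N(0,1)$, then
\[
\eps_0\ge1-\tfrac12(1+2/h^2)^{1/4},
\]
which exceeds $0.34$, $0.44$ and $0.47$ for $h=1$, $2$ and $3$. If $F$ has
variance $v$, Jensen's inequality gives $\eps_0\ge1-\frac12\exp\{v/(2h^2)\}$.
This exceeds $0.27$ for Student-$t$ data with 3 degrees of freedom and $h=2$.
For every $F$, the right side of (\ref{eq:eps0}) tends to $1/2$ as the
bandwidth grows.

Theorem~\ref{thm:bias} describes the worst case. The contamination in (ii)
depends on $t$ and on the clean data, and we do not claim that randomly placed
outliers have the same effect. The theorem is therefore compatible with the
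simulations of \citet{CFHH}.

\section{Conclusion}

Under contamination, the median of the nonblurring process has a bias that is
bounded over all iterations. The maximum bias of the median of the blurring
process grows like the cube root of the number of iterations. For the blurring
estimator this number is thus a robustness parameter, and
Theorem~\ref{thm:bias} gives the worst-case cost of increasing it.

Two questions remain. For $\eps_0\le\eps<1/2$ we have the lower bound of order
$t^{1/3}$, but only the upper bound $O(t)$ noted in
Appendix~\ref{app:prelim}. We have also not determined the sharp dependence of
the constants on $\eps$.

\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

By C1 and C2, $V=-\log w$ is finite, even and convex, with $V(0)=0$. Hence $w$
is nonincreasing on $[0,\infty)$ and decays at least exponentially. For
$x\ge0$, the one-sided derivatives of $V$ satisfy
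\begin{equation}\label{eq:Vprime}
|V'(x)|\le V(2x+1)/(x+1)\le C(1+x).
\end{equation}
So $w(x)$, $xw(x)$ and $x^2w(x)$ are bounded, Lipschitz, and vanish at
infinity. Convexity also gives $w(x+y)\le w(x)w(y)$ for $x,y\ge0$, and
therefore
\begin{equation}\label{eq:Gw}
G(x)\le C(1+|x|)\,w(x).
\end{equation}
The function $s\mapsto G(\sqrt{2s})$ has the nondecreasing derivative
$-w(\sqrt{2s})$. It is thus convex, and
\begin{equation}\label{eq:minor}
G(y)-G(x)\ge\tfrac12w(x)(x^2-y^2).
\end{equation}

We use a covering bound familiar from kernel regression \citep{Devroye}. For
all $Q$ and $y$,
\begin{equation}\label{eq:cover}
\int\frac{(1+|x-y|)\,w(x-y)}{\int w(z-x)\,dQ(z)}\,dQ(x)\le C .
\end{equation}
Indeed, for $x\in[y+k,y+k+1)$ the denominator is at least $w(1)$ times the mass
of that interval, and the suprema of the numerator over these intervals are
summable over $k\in{\mathbb Z}$. Integrating (\ref{eq:cover}) against $dQ(y)$
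gives
\begin{equation}\label{eq:L1}
\int|\eta_Q(x)-x|\,dQ(x)\le C .
\end{equation}
So the mass that moves farther than $R$ in $t$ iterations is at most $Ct/R$.
This shows that $\cB^{(t)}(\eps)=O(t)$ for every $\eps<1/2$.

Finally we record a continuity property. Formula (\ref{eq:eta}) defines the
blurring process for any nonzero finite measure, and normalizing the measure
does not change the paths. Let distributions $Q_k$ converge vaguely to
$\mu\ne0$. Since $w(x)$ and $xw(x)$ are Lipschitz and vanish at infinity,
$\eta_{Q_k}\to\eta_\mu$ uniformly on bounded sets. By (\ref{eq:L1}), the mass
that $\eta_{Q_k}$ brings into $[-R,R]$ from outside $[-R',R']$ is at most
$C/(R'-R)$, uniformly in $k$. Hence $Q_k^{(1)}\to\mu^{(1)}$ vaguely. By
induction, for each fixed $t$,
\begin{equation}\label{eq:cont}
Q_k^{(t)}\to\mu^{(t)}\text{ vaguely},\qquad
\eta_{Q_k^{(t)}}\to\eta_{\mu^{(t)}}\text{ uniformly on bounded sets}.
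\end{equation}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
\begin{proof}
Let $g=y-x\ge0$ and $\omega(z,z')=w(z-x)w(z'-y)$. Symmetrization gives
\begin{equation}\label{eq:symm}
\eta_Q(y)-\eta_Q(x)=
\frac{\iint(z'-z)\{\omega(z,z')-\omega(z',z)\}\,dQ(z)\,dQ(z')}
{2\iint\omega(z,z')\,dQ(z)\,dQ(z')} .
\end{equation}
We have $\log\{\omega(z,z')/\omega(z',z)\}=\psi(z')-\psi(z)$, where
$\psi(z)=V(z-x)-V(z-y)$. By convexity $\psi$ is nondecreasing, so the integrand
in the numerator is nonnegative. This proves the first assertion.

Now let $g\le1$, and let $(Z,Z')$ have density proportional to $\omega$ with
respect to $Q\times Q$. Apply $|a-b|\le(a+b)|\log(a/b)|$ in (\ref{eq:symm}) and
use symmetry again. The result is
\[
\eta_Q(y)-\eta_Q(x)\le{\mathbb E}\{|Z'-Z|\,|\psi(Z')-\psi(Z)|\}.
\]
Put $Y=|Z-x|+|Z'-y|+g$ and $\Sigma=\sigma(x)+\sigma(y)+g^2$. Then
$|Z'-Z|\le Y$ and ${\mathbb E}Y^2\le3\Sigma$. By (\ref{eq:Vprime}),
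$|\psi(Z')-\psi(Z)|\le Cg(1+Y)$. Therefore
\[
\eta_Q(y)-\eta_Q(x)\le Cg(\sqrt\Sigma+\Sigma)\le g(e^{-1}+C'\Sigma)
\le g\exp(-1+eC'\Sigma),
\]
where $C'$ depends only on $w$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
\begin{proof}
Paths that meet stay together, so $g_t\ne0$ for $t\le\tau$. Put
$\ell_t=\log^+(1/|g_t|)$. We claim that
\[
w_t\le\ell_{t+1}-\ell_t+Cq_t\qquad(t<\tau).
\]
If $|g_t|\le1$, Lemma~\ref{lem:order} gives
$\ell_{t+1}\ge\ell_t+1-Cq_t/w_t$, and the claim follows from
$w(1)\le w_t\le1$. If $|g_t|>1$, then $\ell_{t+1}\ge0=\ell_t$ and
$w_t\le g_t^2w_t\le q_t$. Now sum over $t<\tau$ and use $\ell_0\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ascent}}\label{app:ascent}
\begin{proof}
Write $\Delta=\Delta_t$. By the Cauchy--Schwarz inequality
$\rho_t\Delta^2\le s_t\le C$, so $\int\rho_t\Delta^2$ is finite. We have
$g_{t+1}=g_t+\Delta(v)-\Delta(u)$ and
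\[
-2\iint w_tg_t\{\Delta(v)-\Delta(u)\}=4\int\rho_t\Delta^2
=2\iint w_t\{\Delta(u)^2+\Delta(v)^2\}.
\]
Together with (\ref{eq:minor}), this gives
\begin{equation}\label{eq:asc1}
\cE_{t+1}-\cE_t\ge\frac12\iint w_t(g_t^2-g_{t+1}^2)
=\frac12\iint w_t\{\Delta(u)+\Delta(v)\}^2 .
\end{equation}

Fix $r>0$. Let $\Lambda_k$ be the cell of ranks with $x_t(u)\in[kr,(k+1)r)$,
and put $\Theta=\iint_{|g_t|<r}\{\Delta(u)+\Delta(v)\}^2$. Expanding the square
on each $\Lambda_k\times\Lambda_k$ shows that
\[
2\sum_k|\Lambda_k|\int_{\Lambda_k}\Delta^2\le\Theta .
\]
A pair $(u,v)$ with $|g_t|<r$ lies in equal or adjacent cells. Let $u^*$ be the
member of the pair whose cell has the larger measure, with $u^*=u$ in case of a
tie. Then
\[
\iint_{|g_t|<r}\Delta(u^*)^2\le6\sum_k|\Lambda_k|\int_{\Lambda_k}\Delta^2
\le3\Theta .
\]
Since $\Delta(u)^2+\Delta(v)^2\le2\{\Delta(u)+\Delta(v)\}^2+3\Delta(u^*)^2$, we
obtain
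\[
\iint_{|g_t|<r}\{\Delta(u)^2+\Delta(v)^2\}\le11\,\Theta .
\]
Integrate this over $r>0$ against $-w'(r)\,dr$. The left side becomes
$2\int\rho_t\Delta^2$. By (\ref{eq:asc1}), the right side becomes at most
$22(\cE_{t+1}-\cE_t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
\begin{proof}
By the definition of $q_t$, the left side equals $\iint\varphi(u)g_t^2w_t$,
where
\[
\varphi(u)=2\cdot1_E(u)+\frac1{\rho_t(u)}\int_Ew_t(u,v)\,dv .
\]
Here $0\le\varphi\le3$, and $\int\varphi\le C|E|$ by (\ref{eq:cover}). Also
$\iint|v-u|\,|g_t|w_t=2\int_0^1J_t(a)\,da$. By the Cauchy--Schwarz inequality,
it is enough to prove
\begin{equation}\label{eq:hilb}
\iint\frac{\varphi(u)^2|g_t|^3w_t}{|v-u|}\,du\,dv\le C|E|^{1/2}.
\end{equation}

Choose $c$ with $x^2w(x)\le Ce^{-c|x|}$, and put $e_z(u)=e^{-c|x_t(u)-z|}$.
Then
\[
|g_t|^3w_t\le C\int_\real
1\{z\text{ is strictly between }x_t(u)\text{ and }x_t(v)\}\,e_z(u)e_z(v)\,dz .
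\]
Fix $z$ and put $a=Q^{(t)}(-\infty,z]$. In the pairs that contribute, $u$ and
$v$ lie on opposite sides of $a$, so $|v-u|=|u-a|+|v-a|$. Hilbert's inequality
\citep[Chapter~IX]{HLP} states that
\[
\int_0^\infty\!\!\int_0^\infty\frac{f_1(x)f_2(y)}{x+y}\,dx\,dy
\le\pi\|f_1\|_2\|f_2\|_2
\]
for nonnegative $f_1,f_2$. Hence the left side of (\ref{eq:hilb}) is at most
$C\int_\real\|\varphi^2e_z\|_2\|e_z\|_2\,dz$. Since
$\int_\real e_z(u)^2dz=1/c$ for every $u$, the Cauchy--Schwarz inequality in
$z$ bounds this by $C(\int\varphi^4)^{1/2}\le C|E|^{1/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
\begin{proof}
Let $\chi_t(u,v)$ be the indicator of the condition in (\ref{eq:D}), so that
$D_t=\int\chi_t\,dv$. We first show that, for every pair of ranks,
\begin{equation}\label{eq:chi}
\sum_{t<T}\frac{(w_t-\chi_t)^2}{w_t}\le C\sum_{t<T}q_t .
\end{equation}
If $\chi_t=1$, then $|g_t|\le1$. As $w$ is Lipschitz, the corresponding term is
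at most $Cg_t^2w_t\le Cq_t$. If some $\chi_t$ vanishes, let $\tau\le T$ be the
last time with $|g_\tau|>1$. Then $\chi_t=0$ exactly for $t\le\tau$, and these
terms equal $w_t$. Lemma~\ref{lem:pair} bounds their sum over $t<\tau$, with no
logarithmic term. If $\tau<T$, the remaining term satisfies $w_\tau\le q_\tau$.
This proves (\ref{eq:chi}).

By the Cauchy--Schwarz inequality,
$(\rho_t-D_t)^2/\rho_t\le\int(w_t-\chi_t)^2/w_t\,dv$. So (\ref{eq:chi}) and
Lemma~\ref{lem:interp} give
\[
\sum_{t<T}\int_E\frac{(\rho_t-D_t)^2}{\rho_t}\,du\le C|E|^{1/4}A_T .
\]
Lemma~\ref{lem:ascent} gives
$\sum_{t<T}\int\rho_t\Delta_t^2\le11(\cE_T-\cE_0)$. One more application of the
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pull}}\label{app:pull}
\begin{proof}
Lemma~\ref{lem:interp} with $E=(0,1)$ gives $\sum_{t<T}S_t\le CA_T$. Fix
$z\ge x_T(a)$ and $R>0$, and let $U(x)=\min\{1,(x-z)^+/R\}$. Define
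\[
\Phi_u(x)=\int_{-\infty}^xU(y)\,dy\quad(u\le a),\qquad
\Phi_u(x)=\int_x^\infty\{1-U(y)\}\,dy\quad(u>a).
\]
Each $\Phi_u$ is nonnegative and convex, with derivative
$U-1\{u>a\}\in[-1,1]$. Since $x_T$ is nondecreasing, $\Phi_u(x_T(u))$ vanishes
for $u\le a$ and is at most $z-x_T(a)+R$ for $u>a$.

By symmetrization,
\[
-\int U(x_t(u))\rho_t\Delta_t\,du
=\frac12\iint\{U(x_t(v))-U(x_t(u))\}g_tw_t\le\frac{S_t}{2R}.
\]
With the last expression for $J_t$ in (\ref{eq:pull}), this yields
\begin{equation}\label{eq:Jbound}
J_t(a)\le\int\Phi_u'(x_t(u))\,\rho_t\Delta_t\,du+\frac{S_t}{2R}.
\end{equation}
For each $u$, convexity and summation by parts give
\[
\sum_{t<T}\Phi_u'(x_t(u))D_t\Delta_t
\le\sum_{t<T}D_t\{\Phi_u(x_{t+1}(u))-\Phi_u(x_t(u))\}\le\Phi_u(x_T(u)),
\]
because $\Phi_u\ge0$ and $0\le D_0\le D_1\le\dots\le1$.

Let $E\supset(a,1)$ be a set of ranks outside which $\Phi_u'(x_t(u))=0$ for all
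$t<T$. Sum (\ref{eq:Jbound}) over $t<T$, and replace $\rho_t$ by $D_t$ using
Lemma~\ref{lem:replace}. We get
\[
I_T(a)\le(1-a)\{z-x_T(a)+R\}+CA_T/R+C|E|^{1/8}A_T^{1/2}.
\]
Taking the infimum over $R$, and using $1-a\le|E|\le1$, we arrive at
\begin{equation}\label{eq:Ibound}
I_T(a)\le(1-a)\{z-x_T(a)\}+C|E|^{1/8}A_T^{1/2}.
\end{equation}

First take $z=x_T(a)$ and $E=(0,1)$. Then $I_T(a)\le CA_T^{1/2}$ for every $a$,
and so
\[
A_T^2\le T\sum_{t<T}\int_0^1J_t(a)\,da=T\int_0^1I_T(a)\,da\le CTA_T^{1/2}.
\]
As $A_T$ is finite, $A_T\le CT^{2/3}$. This proves (i) and (ii).

Next take $z=\max_{t\le T}x_t(a)$. For $u\le a$ and $t\le T$ we have
$x_t(u)\le z$, so $E=(a,1)$ is allowed. Then (\ref{eq:Ibound}) gives (iii) when
$m=1-a$. The case $m=a$ follows by applying this to the reflected process
$-x_t(1-u)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:group}}\label{app:group}
\begin{proof}
Here $K$ and $K'$ depend only on $p$ and $w$. Put $d_t=r_t-l_t$. By order
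preservation, $Q^{(t)}[l_t,r_t]\ge p$. The function
$x\mapsto\int(z-x)^2w(z-x)\,dQ^{(t)}(z)$ is Lipschitz with constant $C$, and
its integral against $Q^{(t)}$ is $S_t$. So it is at most $S_t/p+Cd_t$ on
$[l_t,r_t]$. If $d_t\le1$, then $\int w(z-x)\,dQ^{(t)}(z)\ge w(1)p$ on the same
interval, and Lemma~\ref{lem:order} gives
\[
d_{t+1}\le d_t\exp\{-1+K(S_t+d_t)\}.
\]
As long as $d_s\le\min\{1,1/(2K)\}$ for all $s<t$, Theorem~\ref{thm:pull}(i)
therefore yields
\[
d_t\le d_0\exp(-t/2+CKt^{2/3})\le K'd_0e^{-t/4}.
\]
We may assume $K'\ge1$. Choose $\kappa_p$ with
$K'\kappa_p\le\min\{1/5,1/(2K)\}$. By induction the last bound holds for all
$t$, and $\sum_td_t\le1$.

For $a<u<b$ we have $x_t(u)\in[l_t,r_t]$, and so
$r_{t+1}-r_t\le\Delta_t(u)+d_{t+1}$. Average this over $(a,b)$ with weight
$\rho_t$. Since
\[
\int_a^b\rho_t\Delta_t\,du=J_t(b)-J_t(a)\le J_t(b),\qquad
\int_a^b\rho_t\,du\ge w(1)p^2,
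\]
we obtain $r_{t+1}-r_t\le J_t(b)/\{w(1)p^2\}+d_{t+1}$. Summing, and arguing in
the same way at the left end, we find
\begin{equation}\label{eq:ends}
l_0-1-\frac{I_t(a)}{w(1)p^2}\le l_t\le r_t\le r_0+1+\frac{I_t(b)}{w(1)p^2}.
\end{equation}
By Theorem~\ref{thm:pull}(ii), all the points $l_t,r_t$ with $t\le T$ lie in an
interval of length $KT^{1/3}$, for $T\ge1$.

If $a=0$, then $I_T(a)=0$. Otherwise we may choose the quantile function with
$x_0(a)=l_0$, which changes no integral. Theorem~\ref{thm:pull}(iii) then gives
the first bound in (\ref{eq:grouppull}), and the second follows in the same
way. Substituting them in (\ref{eq:ends}) and enlarging $K_p$ gives
(\ref{eq:groupmove}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $\theta=\mu(\real)$. Since $\cE(\mu)\le G(0)\theta^2$, we have
$1/2<\theta\le1$ in both cases. Consider the blurring process of $\mu$, with
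ranks in $(0,\theta)$. Lemma~\ref{lem:ascent} and Theorem~\ref{thm:pull}(i),
applied to $\mu/\theta$, show that $\iint G(g_t)\ge\cE(\mu)$ and
$\liminf_t\iint g_t^2w_t=0$. Let $\kappa>0$. By (\ref{eq:Gw}), the ratio
$G(x)/\{x^2w(x)\}$ is bounded on $|x|>\kappa$. Hence
\[
\limsup_{t\to\infty}\iint1\{|g_t|\le\kappa\}\ge\cE(\mu)/G(0).
\]

Now discard the pairs with $\max(u,v)\le1/2$. In case (a), symmetry shows that
at least half of the integral remains. In case (b), we lose at most $1/4$. So
there is $p>0$, \emph{not depending on $\kappa$}, and a time $t_0=t_0(\kappa)$
such that
\[
\iint1\{|g_{t_0}|\le\kappa,\ \max(u,v)>1/2\}>p .
\]
Since $\theta-1/2\le1/2$, some rank $u>1/2$ has mass greater than $p$ within
distance $\kappa$ of $x_{t_0}(u)$. Take $\kappa=\kappa_p/4$, and put
$l=x_{t_0}(u)-2\kappa$ and $r=x_{t_0}(u)+2\kappa$. Then
\[
\mu^{(t_0)}(l,r)>p,\qquad\mu^{(t_0)}(-\infty,r)>1/2 .
\]
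Both sets are open, so by (\ref{eq:cont}) the same inequalities hold for
$Q_k^{(t_0)}$ when $k$ is large. Order preservation and Lemma~\ref{lem:group},
applied to $Q_k^{(t_0)}$, give
\[
\med Q_k^{(t)}\le r+1+K_pt^{1/3}\qquad(t\ge t_0).
\]

For each of the finitely many $t<t_0$, some bounded open interval has
$\mu^{(t)}$-mass greater than $1/2$. By (\ref{eq:cont}) it contains
$\med Q_k^{(t)}$ for large $k$. This proves the bound from above. The
hypotheses are invariant under reflection, and the reflected argument gives the
bound from below.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\begin{proof}
For each of the $N$ points choose a set of ranks of measure $\gamma/N$ located
there. Let $\Omega$ be the set of pairs of chosen ranks that belong to
different points. At a time $t<\tau$, the chosen ranks lie in at most $2W$
disjoint intervals of length one. By the Cauchy--Schwarz inequality, the pairs
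that share an interval have measure at least $\gamma^2/(2W)$. The pairs that
belong to the same point have measure $\gamma^2/N\le\gamma^2/(4W)$. Thus
\[
\sum_{t<\tau}\iint_\Omega w_t\ge\frac{w(1)\gamma^2\tau}{4W}.
\]
On the other hand, numbering the points in increasing order, we have
\[
\iint_\Omega\log^+\frac1{|g_\tau|}
\le\frac1{N^2}\sum_{j\ne k}\log\frac{N+1}{\kappa|j-k|}\le\log(1/\kappa)+4 .
\]
Integrate Lemma~\ref{lem:pair} over $\Omega$, and use $\iint q_t=3S_t$ together
with Theorem~\ref{thm:pull}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The constants are chosen in the following order. First comes $\beta_0$, in
Step~2. Next come $K_0\ge1$ and $\delta\le\beta_0/2$, in Steps~3 and~5; they
depend only on $w$ and $\beta_0$. Put $\kappa=\min(\delta,\kappa_{1/2})$. Given
$M$, we then choose a time $t_0$ in Step~2, and finally a large $T_0\ge2t_0$.

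\medskip\noindent{\bf Step 1: placing the atoms.}
Put the two atoms of mass $\alpha$ at $l_0=-M$ and $r_0=M$, and let $l_t,r_t$
be their paths. We call the $N_1$ atoms the inner chain, the $N_2$ atoms the
outer chain, and the atom of mass $\beta$ the anchor. Let $y_t$ be the path of
the anchor. We want initial positions for these $N_1+N_2+1$ atoms that meet the
following targets:
\begin{itemize}\itemsep=0pt
\item at time $t_0$, inner atom $j$ is at
$l_{t_0}+j(r_{t_0}-l_{t_0})/(N_1+1)$, for $1\le j\le N_1$;
\item at time $T$, outer atom $j$ is at $r_T+(1+j/N_2)/\delta$, for
$1\le j\le N_2$;
\item at time $T$, the anchor is at $y_T=r_T+3/\delta$.
\end{itemize}
For a vector $\xi\in\real^{N_1+N_2+1}$ of initial positions, let $P(\xi)$ list
the actual positions at the specified times, and let $P^*(\xi)$ list the
targets. Both maps are continuous by (\ref{eq:cont}). An atom of mass $m$ moves
at most $\sup_x|xw(x)|/m$ in one iteration. Hence $\xi-P(\xi)$ and $P^*(\xi)$
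are bounded uniformly in $\xi$. By Brouwer's theorem, the map
$\xi\mapsto\xi-P(\xi)+P^*(\xi)$ has a fixed point in a large cube. There
$P(\xi)=P^*(\xi)$. Let $Q$ be the corresponding distribution.

By order preservation, at every time $t\le T$ the outer chain lies strictly
between $r_t$ and $y_t$.

\medskip\noindent{\bf Step 2: the enclosed data form one group.}
We claim that $r_{t_0}-l_{t_0}\le\kappa$. Suppose not. Then the inner chain
lies strictly between $l_t$ and $r_t$ for all $t\le t_0$. In particular, the
mass of $Q$ outside $[-M,M]$ is at most $\delta+2\beta\le3\beta_0$. Apply
(\ref{eq:groupmove}) separately to the atoms at $-M$ and $M$, with
$p=\alpha_0$. For $t\le t_0$ this gives
\[
r_t-l_t\le W_1:=2M+2+2K_{\alpha_0}(3\beta_0)^{1/8}t_0^{1/3}.
\]
If $T_0$ is large in terms of $M$ and $t_0$, then $N_1\ge4W_1$. So
Lemma~\ref{lem:chain} applies to the inner chain and gives
\begin{equation}\label{eq:contra}
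\alpha_0^2\le CW_1\{\log(1/\kappa)+t_0^{2/3}\}/t_0 .
\end{equation}
As $t_0\to\infty$, the right side tends to $2CK_{\alpha_0}(3\beta_0)^{1/8}$,
whatever $M$ and $\kappa$ are. Choose $\beta_0\le\alpha_0/2$ so that this limit
is smaller than $\alpha_0^2$. Given $M$ and $\kappa$, choose $t_0$ so that
(\ref{eq:contra}) fails. This proves the claim.

\medskip\noindent{\bf Step 3: at time $t_0$ the anchor is far away.}
From now on we apply the results of Section~\ref{sec:main} to the process
started from $Q^{(t_0)}$, but keep the original clock. Sums run over
$t_0\le t<T$, and we write $I(a)=\sum_tJ_t(a)$. The letters $K$ and $K_*$
denote constants that depend only on $w$ and $\beta_0$. Put
\[
\zeta=\delta^{1/8}T^{1/3},
\]
and take $T_0$ so large that $\zeta\ge1/\delta$ and
$\zeta\ge M+1+K_{\alpha_0}t_0^{1/3}$. Then $|r_{t_0}|\le\zeta$ by
(\ref{eq:groupmove}), and $N_2\ge1/\delta$.

Divide the ranks into four sets. The core $\Lambda_0$ consists of the ranks in
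$[l_{t_0},r_{t_0}]$ at time $t_0$, and has measure $p\ge1-2\beta-\delta>1/2$.
The set $\Lambda_1$ consists of ranks of measure $\beta/N_2$ at each outer
atom. The set $\Lambda_2$ consists of ranks of measure $\beta$ at the anchor.
The remainder $\Lambda_3$ has measure at most $\delta$. Put
\[
a=Q^{(t_0)}(-\infty,l_{t_0})\le\delta,\qquad
b=Q^{(t_0)}(-\infty,y_{t_0}]\ge1-\delta .
\]
Up to a null set, $(a,b)$ contains $\Lambda_0$, $\Lambda_1$ and $\Lambda_2$.
For $a<u<b$ and $t_0\le t\le T$ we have $l_t\le x_t(u)\le y_t$.

Apply Lemma~\ref{lem:group} to the core, whose mass is at least $1/2$, and to
the anchor, whose mass is at least $\beta_0/2$. For $t_0\le t\le T$ we get
\begin{equation}\label{eq:onesided}
r_t-l_t\le1,\qquad l_t\ge l_{t_0}-K\zeta,\qquad y_t\le y_{t_0}+K\zeta,
\qquad I(a)\le K\zeta .
\end{equation}
The same lemma, with $y_T-r_T=3/\delta\le3\zeta$, shows that all the points
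$l_t,y_t$ with $t_0\le t\le T$ lie in one interval of length $K_*T^{1/3}$,
where $K_*\ge1$. Set $K_0=4K_*$.

Let $W_2=\max_{t_0\le t\le T}(y_t-l_t)$. Then $1\le W_2\le N_2/4$. Apply
Lemma~\ref{lem:chain} to the outer chain, with $\tau=T-t_0\ge T/2$ and with $1$
in place of $\kappa$. It gives $W_2\ge c\beta_0^2T^{1/3}$. By
(\ref{eq:onesided}),
\begin{equation}\label{eq:far}
L:=y_{t_0}-r_{t_0}\ge c\beta_0^2T^{1/3}-K\zeta .
\end{equation}

\medskip\noindent{\bf Step 4: the objective barely changes.}
The core and the anchor alone give
\[
\cE_{t_0}\ge p^2G(\kappa)+\beta^2G(0)\ge(p^2+\beta^2)G(0)-\kappa^2/2 .
\]
At time $T$, the pairs within $\Lambda_0$ or within $\Lambda_2$ contribute at
most $(p^2+\beta^2)G(0)$. The pairs with a member in $\Lambda_3$ contribute at
most $2\delta G(0)$. The pairs from two different sets among
$\Lambda_0,\Lambda_1,\Lambda_2$ are at distance at least $1/\delta$, and
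contribute at most $G(1/\delta)\le C\delta$. The pairs within $\Lambda_1$
contribute at most
\[
\frac1{N_2}\sum_{j\in{\mathbb Z}}G\Big(\frac j{\delta N_2}\Big)
\le\frac{G(0)}{N_2}+\delta\int G(x)\,dx\le C\delta .
\]
Hence $\cE_T-\cE_{t_0}\le C\delta$. Lemma~\ref{lem:replace} and
Theorem~\ref{thm:pull}(i) now give
\begin{equation}\label{eq:err1}
\sum_t\int|\rho_t-D_t|\,|\Delta_t|\,du\le C\delta^{1/2}T^{1/3}\le C\zeta .
\end{equation}

\medskip\noindent{\bf Step 5: the core moves toward the anchor.}
Let $D_*$ equal $p$ on $\Lambda_0$, $\beta$ on $\Lambda_2$, and $0$ elsewhere.
The core has diameter at most one from time $t_0$ on, so $D_t\ge D_*$. Also
$D_t(u)$ is at most the mass within distance one of $x_T(u)$ at time $T$. By
the targets in Step~1, $D_t-D_*\le\delta$ on $\Lambda_0\cup\Lambda_2$, and
$D_t\le\delta+(2\delta N_2+1)/N_2\le4\delta$ on $\Lambda_1$. As
$|\Lambda_3|\le\delta$, it follows that $\int(D_{T-1}-D_*)\,du\le5\delta$.

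For $a<u<b$, the path $x_t(u)$ stays in an interval of length $K_*T^{1/3}$, and
$D_t(u)-D_*(u)$ is nonnegative and nondecreasing in $t$. Summation by parts
therefore gives
\begin{equation}\label{eq:err2}
\int_a^b\Big|\sum_t(D_t-D_*)\Delta_t\Big|\,du
\le K_*T^{1/3}\int(D_{T-1}-D_*)\,du\le K\zeta .
\end{equation}

Let $X=r_T-r_{t_0}$. Between times $t_0$ and $T$, each rank of the core is
displaced by at most $X+1$, and the anchor by exactly $X+3/\delta-L$. Combining
(\ref{eq:pull}), (\ref{eq:err1}) and (\ref{eq:err2}), we obtain
\begin{align*}
-I(a)\le I(b)-I(a)&=\sum_t\int_a^b\rho_t\Delta_t\,du
\le\int_a^bD_*\,(x_T-x_{t_0})\,du+K\zeta\\
&\le(p^2+\beta^2)X-\beta^2L+K\zeta .
\end{align*}
By (\ref{eq:onesided}) and (\ref{eq:far}),
\[
(p^2+\beta^2)X\ge c\beta_0^4T^{1/3}-K\zeta .
\]
With these values of $c$ and $K$, choose $\delta\le\beta_0/2$ so that
$(K+2)\delta^{1/8}\le c\beta_0^4/2$. The right side is then positive. Since
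$p^2+\beta^2\le1$, it is also a lower bound for $X$. Finally,
\[
l_T\ge r_{t_0}+X-1\ge X-2\zeta\ge\tfrac12c\beta_0^4T^{1/3}.
\]
The core lies in $[l_T,r_T]$ and has mass $p\ge1-3\beta$. The theorem follows
with $c_0=c\beta_0^4/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nonblur}}\label{app:nonblur}
\begin{proof}
Put $f(x)=\int G(z-x)\,dQ(z)$. By (\ref{eq:minor}),
\[
f(y)-f(x)\ge\tfrac12\left\{(\eta_Q(x)-x)^2-(\eta_Q(x)-y)^2\right\}
\int w(z-x)\,dQ(z).
\]
So $f\ge f(x)$ on the whole segment from $x$ to $\eta_Q(x)$. Since $\eta_Q$ is
continuous and nondecreasing, $\med Q^{[t+1]}=\eta_Q(\med Q^{[t]})$. By
induction, $f\ge f(\med Q)$ on the segment from $\med Q$ to $\med Q^{[t]}$. The
bound follows because $f\ge0$ and $\int f=\int G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
\begin{proof}
(i) Choose $M$ with $(1-\eps)F[-M,M]>1/2$. Every $Q=(1-\eps)F+\eps H$ has its
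median in $[-M,M]$, and the denominator in Lemma~\ref{lem:nonblur} is at least
$G(2M)/2>0$.

(ii) Use Theorem~\ref{thm:lower} with $\alpha_0=\eps/5$, and choose $M$ with
$F[-M,M]>1-\delta$. For the population bound take $\beta=\beta_0\le\eps/10$ and
$\alpha=(\eps-2\beta)/3\ge\alpha_0$, with $N_1$ and $N_2$ large.

For the sample bound put $k=\lfloor\eps n\rfloor$. When $n$ is large there is
an integer $N_2\in[\beta_0n/2,\beta_0n]$ for which $N_1=(k-2N_2)/3$ is an
integer, and then $N_1\ge\alpha_0n\ge N_2$. Take $\alpha=N_1/n$ and
$\beta=N_2/n$. The atoms of Theorem~\ref{thm:lower} then amount to exactly
$3N_1+2N_2=k$ data points of mass $1/n$. Almost surely, for all large $n$, the
empirical distribution of the clean points gives mass at least $1-\delta$ to
$[-M,M]$. So Theorem~\ref{thm:lower} applies to it whenever
$T_0\le t\le\{\beta_0n/(2K_0)\}^3$. Take
$c_1=\min[c_0,\{\beta_0/(2K_0)\}^3]$.

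(iii) Call $\eps\in(0,1/2)$ good if there is $K$ with the following property:
$|\med Q^{(t)}|\le Kt^{1/3}$ for all $t\ge1$ and all $Q=(1-\eps)F'+\eps H$,
where $H$ is arbitrary and $F'$ is within L\'evy distance $1/K$ of $F$.
Contamination neighborhoods are nested, so every positive number below a good
one is good.

If no $\eps$ were good, we could choose violations $Q_k$ with $\eps=1/k$ and
$K=k$. They converge weakly to $F$, contrary to Theorem~\ref{thm:upper}(a). So
the supremum $\eps_0$ of the good numbers is positive.

Now let $\eps>0$ be smaller than the right side of (\ref{eq:eps0}), and suppose
that it is not good. Choose violations $Q_k$ with $K=k$. A subsequence
converges vaguely to a measure $\mu\ge(1-\eps)F$. Then
\[
\cE(\mu)\ge(1-\eps)^2\cE(F)>G(0)/4,
\]
contrary to Theorem~\ref{thm:upper}(b). This proves (\ref{eq:eps0}).

The population bound is the case $F'=F$. For the sample bound, let $F'$ be the
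empirical distribution of the clean points, which almost surely converges
weakly to $F$.
\end{proof}

\end{document}
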